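# Learning by Iterative Imputation at Any Missing Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative message passing is a standard way to learn from incomplete spatio-temporal data. The PAC guarantee of Deng, Lian, Wu and Chen (NeurIPS 2024) for such models has an error floor that does not shrink with the sample size and can be exponential in the number of iterations. We remove the floor for models that renormalize learned edge weights over the neighbors recovered so far. With $K$ iterations, degree at most $d$, a 1-Lipschitz activation and independent masking, $O(dK\min\{K,\log(1/\epsilon)\}/\epsilon^2)$ samples suffice for error $\epsilon$. This holds for every graph size and every missing rate, although one prediction may depend on $d^K$ free weights. The worst-case bound is optimal up to constants both at fixed accuracy and as $\epsilon\to0$. At a given missing rate $\rho$, under a mild receptive-field condition, the sample complexity is $\min\{dK,\,K+1/(1-\rho)\}/\epsilon^2$ up to logarithmic factors. The lower bounds hold for all learning algorithms. In contrast, one-step global attention needs $\Omega(1/((1-\rho)\epsilon^2))$ samples, which can be exponentially more for the same receptive field.

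## 1 Introduction

Sensor networks often record only a small fraction of their spatio-temporal points. A common remedy is to spread the observed values along a graph for $K$ iterations and to predict from the result. Higher missing rates call for more iterations, so it matters how both quantities affect the amount of training data required.

Deng et al. [1, Proposition 4.3] studied this question with each point missing with probability $\rho$. Their sample size condition is

$$
m\ge \frac{\log(1/\delta)}{2\epsilon-4\mathcal C_0K\big(\eta+(1-\eta)\rho^\tau\big)-4C_l\mathfrak R_m(\mathcal F)},\qquad
\mathcal C_0=C_lC_\phi^{K+1}B_xB_d(\gamma d)^K .
\tag{1}
$$

Here $\gamma$ bounds the propagation weights, $\eta\gamma$ bounds their change under masking, and $\tau$ is a neighborhood size. The term $\mathfrak R_m(\mathcal F)$ is the complete-data Rademacher complexity, and the other constants are those of Assumption 4.1. The proof bounds the gap between empirical and generalization risk by passing through the complete data. As a result, it gives nothing for $\epsilon\le2\eta\mathcal C_0K$. The companion bound for one-step attention [1, Proposition 5.1] has a floor proportional to $\rho$, and the comparison is used there to favor one-step propagation.

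We analyze the masked model directly. The dependence of the iterative weights on the mask is left unspecified in [1]. We use the rule that [1] uses for its own attention modules: learned scores that do not depend on the feature values are normalized over the available neighbors. Some restriction of this kind is necessary for a polynomial bound (Proposition 6.2(d)).

Our contributions are as follows.

- We prove a PAC guarantee with no error floor and no unevaluated complexity term. For 1-Lipschitz activations it is polynomial in $K$ and $d$, uniformly in the graph size and the missing rate (Proposition 4.2). We also remove the floor for unnormalized weights (Proposition 4.4).
- We prove lower bounds for arbitrary learners. They match up to logarithmic factors, and up to constants in three regimes. In particular, the worst-case sample complexity at small $\epsilon$ is $\Theta(dK^2/\epsilon^2)$, against $\Theta(K\log d/\epsilon^2)$ on complete data (Proposition 6.1).
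- We show that one-step attention can require exponentially more samples than iteration, and that independence of the mask entries cannot be dropped (Proposition 6.2).

## 2 Related Works

For graphs with missing features, feature propagation [2] and sparse attention [3] are standard methods. Recent theory concerns missingness mechanisms [4] and the limits of propagation under clustered masks [5]. Statistical rates with missing covariates are known for linear models [6] and for neural networks under smoothness assumptions [7]. The closest result to ours is [1], and we know of no sharper guarantee for its iterative model.

For deep networks, Golowich, Rakhlin and Shamir [8] apply the contraction inequality inside an exponential moment. We borrow this device. On complete data, their argument gives order $K\log d/\epsilon^2$ for our model. It requires the weights to be the same for all samples, which fails after renormalization. Generalization bounds for graph networks [9, 10] treat a fixed aggregation rule with parameter matrices shared across nodes. They do not cover a free score on every edge.

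For choice models, it is classical that normalized scores describe the first available item in a random order [11]. Orders are also a standard benchmark for sleeping experts [12]. Our dependent-mask example adapts the paired availability construction of Neu and Valko [13]. Recursive halving of an order follows an idea of Fernandez de la Vega [14] for random tournaments, and varying the exponential parameter with the scale is in the spirit of chaining. Our new ingredient is an additive mass that controls all branches of a deep masked network together.

## 3 Preliminaries

Logarithms are natural. The letters $C,c$ denote positive absolute constants, and $1/0=\infty$.

**Definition 3.1 (Spatio-temporal Series).** Let $\mathcal V$ be a set of $N$ nodes and $\mathcal T$ a set of $T$ time steps. The elements of $\mathcal Z=\mathcal V\times\mathcal T$ are called points. A series $X$ gives each point a feature vector $x_z\in\mathbb R^{F_x}$. A label $Y$ gives each node a value $y_v$.

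**Definition 3.2 (Mask).** A mask is a random set $O\subseteq\mathcal Z$ of observed points. The sparse series $\tilde X$ consists of $O$ and $(x_z)_{z\in O}$.

**Definition 3.3 (Iterative Imputation Model).** Fix $K\ge1$, $d\ge2$, and neighborhoods $\mathcal N_z^k\subseteq\mathcal Z$ with $1\le|\mathcal N_z^k|\le d$ for $1\le k\le K$. The recovered sets are

$$
\mathcal Z^0=O,\qquad \mathcal Z^k=\{z:\mathcal N_z^k\cap\mathcal Z^{k-1}\ne\emptyset\}.
$$

Put $h_z^0=x_z$ for $z\in O$, and $h_z^k=0$ for $z\notin\mathcal Z^k$. For $k\ge1$ and $z\in\mathcal Z^k$, put

$$
h_z^k=\phi\left(\frac{\sum_{z'\in\mathcal N_z^k\cap\mathcal Z^{k-1}}a^k_{z'\to z}\,h_{z'}^{k-1}}{\sum_{z'\in\mathcal N_z^k\cap\mathcal Z^{k-1}}a^k_{z'\to z}}\right).
\tag{2}
$$

The activation $\phi$ acts coordinatewise. The prediction at node $v$ is

$$
f(\tilde X)_v=\phi\Big(\frac1T\sum_{t\in\mathcal T}h^K_{v,t}W_d\Big),\qquad W_d\in\mathbb R^{F_x\times F_y}.
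$$

The class $\mathcal F$ consists of these models for all positive scores $a^k_{z'\to z}$ and all $\|W_d\|_2\le B_d$.

No bound or parameter sharing is imposed on the scores. Thus $\mathcal F$ includes scores computed from static node information by a network of any size. The aggregation of one-step global attention is the case $K=1$, $\mathcal N_z^1=\mathcal Z$.

## 4 Theoretical Analysis

The loss of $f$ on one example is $N^{-1}\sum_v l(f(\tilde X)_v,y_v)$. We write $\mathcal R(f)$ for its expectation and $\hat{\mathcal R}(f)$ for its average over $m$ i.i.d. examples $(\tilde X_i,Y_i)$. The excess risk of a predictor $\hat f$ is $\mathcal R(\hat f)-\inf_{\mathcal F}\mathcal R$.

**Assumption 4.1.** The features satisfy $\|x_z\|_2\le B_x$. The loss takes values in $[0,1]$ and is $C_l$-Lipschitz in the prediction for the Euclidean norm. The activation is $C_\phi$-Lipschitz with $\phi(0)=0$. The events $\{z\notin O\}$ are mutually independent, with probabilities $\rho_z\le\rho$.

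Write

$$
p=1-\rho,\qquad
\mathcal C=C_lC_\phi^{K+1}B_xB_dF_y\sqrt{F_x},\qquad
H=\min\{dK,\ (K+1/p)\log d\}.
$$

**Proposition 4.2.** *Under Assumption 4.1, let $\epsilon,\delta\in(0,1)$ and suppose that*

$$
m\ge\frac{C}{\epsilon^2}\left[\mathcal C^2\min\Big\{dK^2,\ H\log\Big(e+\min\Big\{\frac1p,\frac{\mathcal C}{\epsilon}\Big\}\Big)\Big\}+\log\frac2\delta\right].
\tag{3}
$$

*Then, with probability at least $1-\delta$,*

$$
\sup_{f\in\mathcal F}|\mathcal R(f)-\hat{\mathcal R}(f)|\le\epsilon .
$$

*On this event, every model whose empirical risk is within $\epsilon$ of the infimum has excess risk at most $3\epsilon$.*

*Remark 4.3.* Unlike (1), condition (3) can be met for every $\epsilon>0$, and it has no factor $(\gamma d)^K$. Since $H\le dK$, it stays bounded as $\rho\to1$. The feature dimensions appear because we evaluate the complexity term that (1) leaves implicit. The proof uses only the marginal law of the mask, so the mask need not be independent of $(X,Y)$.

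The weights in [1] need not sum to one. To allow this, let $\mathcal F_G$ be the class in which the argument of $\phi$ in (2) is multiplied by a learned gain $g_z^k\in[0,G]$.

**Proposition 4.4.** *Under Assumption 4.1, the conclusion of Proposition 4.2 holds for $\mathcal F_G$ whenever*

$$
m\ge\frac{C}{\epsilon^2}\left[(\mathcal C G^K)^2\,\frac{K\log d}{p}+\log\frac2\delta\right].
$$

*Remark 4.5.* With $G=\gamma d$, this class realizes all complete-data weights in $(0,\gamma]$, and $\mathcal CG^K=F_y\sqrt{F_x}\,\mathcal C_0$. The constant of (1) therefore multiplies a term that tends to zero with $m$. For this larger class the factor $1/p$ is necessary (Proposition 6.2(b)).

## 5 Methodology

This section sets up the proof of Proposition 4.2, which is completed in Appendix A. The main observation is that the scores below a point matter only when at least two observations reach it. This event has a quadratically small probability, so the corresponding standard deviations can be summed over exponentially many branches.

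Fix one feature coordinate and divide $h_z^k$ by $B_xC_\phi^k$. All representations then lie in $[-1,1]$. Iteration $k$ uses a fixed 1-Lipschitz activation $\phi_k$ with $\phi_k(0)=0$. For a fixed point $z_0$, we bound

$$
\mathfrak r_m=\frac1m\,\mathbb E\sup_{\text{scores}}\sum_{i=1}^m\sigma_ih^K_{z_0}(\tilde X_i),
$$

where the $\sigma_i$ are independent uniform signs.

### 5.1 Orders and Blocks

Define receptive fields by $\mathcal B_z^0=\{z\}$ and $\mathcal B_z^k=\bigcup_{z'\in\mathcal N_z^k}\mathcal B_{z'}^{k-1}$. Then $z\in\mathcal Z^k$ if and only if $\mathcal B_z^k\cap O\ne\emptyset$.

**Lemma 5.1.**

*(a) If $\mathcal B_z^k\cap O=\{u\}$, then $h_z^k=\phi_k\circ\dots\circ\phi_1(x_u)$, whatever the scores.*

*(b) The argument of the activation in (2) is the expected value of $h^{k-1}$ at the first recovered neighbor in a random order of $\mathcal N_z^k$. The law of this order depends only on the scores.*

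*Proof.* Part (a) follows by induction, since all recovered neighbors carry the same value and their weights sum to one. For (b), order the neighbors by independent exponential clocks with rates $a^k_{z'\to z}$. In any subset, each element comes first with probability proportional to its rate. ∎

A *block* is a triple $b=(k,U,J)$ with $0\le k\le K$, $U\subseteq\mathcal Z$ and $\emptyset\ne J\subseteq\mathcal Z$. We call $k$ its level. It represents a choice among the points of $J$ when all of $U$ is known to be missing. Define

$$
A_b=\Big(\bigcup_{z\in J}\mathcal B_z^k\Big)\setminus U,\qquad
E_b=\{O\cap U=\emptyset,\ |O\cap A_b|\ge2\},\qquad q_b=\mathbb P(E_b).
$$

With $\Phi(U)=\prod_{z\in U}\sqrt{\rho_z}$, the *mass* of the block is

$$
s_b=\Phi(U)-\Phi(U\cup A_b)=\Phi(U)\big(1-\Phi(A_b)\big).
$$

**Lemma 5.2.** *Every block satisfies $q_b\le4s_b^2$.*

*Proof.* Reveal the points of $A_b$ one at a time until the first observation. By independence, the remaining points contain another observation with probability at most $\mathbb P(O\cap A_b\ne\emptyset)=1-\Phi(A_b)^2$. Hence

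$$
q_b\le\Phi(U)^2\big(1-\Phi(A_b)^2\big)^2\le4s_b^2 .\qquad∎
$$

### 5.2 Decomposition Trees

A block is *terminal* if $A_b=\emptyset$, or if $k=0$ and $|J|=1$. Other blocks are expanded as follows.

- If $J=\{z\}$, the only child is $(k-1,U,\mathcal N_z^k)$.
- If $|J|\ge2$, choose an ordered partition $J=J_1\sqcup J_2$. The left child is $b'=(k,U,J_1)$ and the right child is $b''=(k,U\cup A_{b'},J_2)$.

We use one of two rules to specify the allowed partitions and a cost $L_b$ for every block.

- **Halving:** $|J_1|=\lceil|J|/2\rceil$, and $L_b=|J|$.
- **Peeling:** $J_1=\{z\}$ with $\mathcal B_z^k\not\subseteq U$, and $L_b=\log d$.

A *decomposition tree* $\mathsf T$ starts from $(K,\emptyset,\{z_0\})$ and follows one rule until all its leaves are terminal. Each of its blocks has at most $e^{L_b}$ allowed expansions, and $L_b\ge\log2$. The root has mass at most one, and **the mass of a nonterminal block is the sum of the masses of its children**.

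We regard each block as carrying its path from the root, and write $b^-$ for its parent.

**Lemma 5.3.** *Fix a rule. Assign numbers $\lambda_b\in(0,1]$ that depend only on the path to $b$ and do not decrease along paths. Put $\lambda_{b^-}=0$ at the root. Then*

$$
m\,\mathfrak r_m\le2\max_{\mathsf T}\left[\sum_{b\in\mathsf T:\ \lambda_b<1}\frac{L_b}{\lambda_b}+2m\sum_{b\in\mathsf T}(\lambda_b-\lambda_{b^-})q_b\right].
$$

**Lemma 5.4.** *Every halving tree satisfies*

$$
\sum_bL_bs_b\le5dK,\qquad \sum_b\sqrt{L_b}\,s_b\le6K\sqrt d .
$$

*Every peeling tree satisfies $\sum_bL_bs_b\le3(K+1/p)\log d$. Under either rule, the terminal blocks $w$ satisfy $\sum_ws_w\log(1/s_w)\le4+\log(1/p)$.*

Taking $\lambda_b$ inversely proportional to the mass leads to the following estimate.

**Proposition 5.5.** *For all $m\ge1$,*

$$
\mathfrak r_m\le C\sqrt{\frac{\min\{dK^2,\ H\log(e+\min\{1/p,\ m/H\})\}}{m}} .
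$$

## 6 Lower Bounds and Comparison

### 6.1 Optimality

A *basic instance* has $T=F_x=F_y=1$, $B_x=B_d=C_l=1$ and $\phi(u)=u$, so that $\mathcal C=1$. Its neighborhoods come from one directed graph and do not depend on $k$. Its mask is independent of the data and, unless stated otherwise, has independent entries with missing rate exactly $\rho$.

We say that an instance *requires $m_0$ samples* if every learner using at most $m_0$ samples has excess risk greater than $\epsilon$ with probability at least $c$, for some law of $(X,Y)$. The learner may be randomized and may output any predictor, inside or outside the class.

**Proposition 6.1.** *Let $d\ge2$, $K\ge1$ and $0<\epsilon\le c$.*

*(a) If $p\ge1/(Kd^{\lfloor K/2\rfloor+1})$, some basic instance requires*

$$
c\,\frac{(K-1)\log d+\min\{dK,1/p\}}{\epsilon^2}
$$

*samples.*

*(b) Let $r$ be an integer with $1\le r\le K/2$, and suppose that $\epsilon\le c(dK/r)^{-2r}$. For some missing rate, a basic instance requires $c\,dKr/\epsilon^2$ samples.*

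Table 1 combines these bounds with Proposition 4.2. The third row uses (a) with $p=1/(dK)$. The fourth uses (b) with $r=\lfloor K/2\rfloor$. The last uses the largest admissible $r$, or (a) if there is none.

**Table 1:** Worst-case sample complexity over basic instances, for $K\ge2$, $\epsilon\le c$ and a small fixed failure probability. The first two rows assume the condition on $p$ in (a).

| Regime | Sample complexity | Gap between the bounds |
|---|---|---|
| Given $\rho$ | $\min\{dK,K+1/p\}/\epsilon^2$ | $O(\log d\cdot\log(1/\epsilon))$ |
| $\rho$ bounded away from 1 | $K\log d/\epsilon^2$ | constant |
| Worst $\rho$, fixed $\epsilon$ | $dK$ | constant |
| Worst $\rho$, $\epsilon\le c(3d)^{-K}$ | $dK^2/\epsilon^2$ | constant |
| Worst $\rho$, any $\epsilon$ | $dK\min\{K,\log(1/\epsilon)\}/\epsilon^2$ | $O(\log(dK))$ |

### 6.2 One-step Attention and the Role of Each Assumption

**Proposition 6.2.** *Let $0<\epsilon\le c$. There are basic instances with the following properties, where excess risk refers to the class in question.*

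*(a) One-step global attention on any given number of points $N\ge\max\{2,1/p\}$ requires $c/(p\epsilon^2)$ samples.*

*(b) If $K\ge2$ and $p\ge d^{-(K-1)}$, the class $\mathcal F_1$ with learned gains requires $c/(p\epsilon^2)$ samples.*

*(c) If the mask entries may be dependent, $\mathcal F$ requires $c\,d^K/\epsilon^2$ samples.*

*(d) If the normalized weights may be arbitrary functions of the mask, the resulting class requires $c\,d^K/\epsilon^2$ samples at $p=d^{-K}$.*

*Remark 6.3.* Take $n=2^K$ points and $p=1/n$. One-step attention requires $\Omega(n/\epsilon^2)$ samples. An iterative model of degree two can reach all $n$ points in $K$ iterations, and every such model needs only $O(\log^2n/\epsilon^2)$ samples. For estimation error, the comparison suggested in [1] can thus be reversed by an exponential margin. This does not determine which class has the smaller approximation error.

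## 7 Conclusion

Under independent masking, renormalized iterative imputation is PAC-learnable with a sample size that is uniform in the missing rate and the graph size. For 1-Lipschitz activations, the cost of depth is linear at fixed accuracy and quadratic in the worst case. The logarithmic gaps in Table 1 remain open. So do matching lower bounds on undirected graphs and the extension to scores that depend on the observed values.

## A Proof of Proposition 4.2

We use four published facts. The suprema in the first two are over an arbitrary bounded set of vectors $u=(u_i)_i$.

- **Contraction** [15, (4.20)]. If $\varphi$ is 1-Lipschitz, $\varphi(0)=0$ and $\lambda>0$, then $\mathbb E\exp(\lambda\sup_u\sum_i\sigma_i\varphi(u_i))\le\mathbb E\exp(\lambda\sup_u\sum_i\sigma_iu_i)$.
- **Vector contraction** [16]. If the $\varphi_i$ are $L$-Lipschitz on Euclidean space, then $\mathbb E\sup_u\sum_i\sigma_i\varphi_i(u_i)\le\sqrt2L\,\mathbb E\sup_u\sum_{i,j}\sigma_{ij}u_{ij}$.
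- **Uniform deviation** [17, Theorem 3.3]. Let a $[0,1]$-valued class have Rademacher complexity $\mathfrak R_m$. With probability at least $1-\delta$, all its empirical means are within $2\mathfrak R_m+\sqrt{\log(2/\delta)/(2m)}$ of their expectations.
- **Bounded differences** [18, Corollary 3.2]. If a function of $m$ independent variables changes by at most 2 when one variable changes, its variance is at most $m$.

### A.1 Proof of Lemma 5.3

Draw a Poisson number of independent signed samples $(\tilde X_i,\sigma_i)$, with mean $m$. The subsamples that fall in disjoint events are then independent. For a fixed function $|g|\le1$, an event $E$ and $0<\lambda\le1$,

$$
\log\mathbb E\exp\Big(\lambda\sum_{i:\tilde X_i\in E}\sigma_ig(\tilde X_i)\Big)
=m\,\mathbb E\big[(\cosh(\lambda g)-1)\mathbf 1_E\big]\le m\lambda^2\,\mathbb P(E).
\tag{4}
$$

For $b=(k,U,J)$, let $\mathcal H_b$ be the following class of functions. Choose scores and an order of $J$, and return $h_z^k$ at the first $z\in J\cap\mathcal Z^k$, or zero if there is none. Put

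$$
S_b=\sup_{g\in\mathcal H_b}\sum_{i:\tilde X_i\in E_b}\sigma_ig(\tilde X_i),\qquad
\Psi_b(\lambda)=\frac1\lambda\log\mathbb Ee^{\lambda S_b}.
$$

By Jensen's inequality, $\Psi_b$ is nondecreasing and $\Psi_b\ge\mathbb ES_b\ge0$.

*One child.* Let $J=\{z\}$ and let $b'$ be the child. Then $E_{b'}=E_b$, and $z$ is recovered on this event. Condition on the unsigned samples and remove $\phi_k$ by contraction. By Lemma 5.1(b), what remains is a convex combination of functions in $\mathcal H_{b'}$, with the same coefficients for all samples. Therefore

$$
\Psi_b(\lambda)\le\Psi_{b'}(\lambda).
\tag{5}
$$

*Two children.* On $E_b$, every order of $J$ gives the same function as an order that lists $J_1$ before $J_2$, for some allowed partition. This is clear for halving. For peeling, move the points with $\mathcal B_z^k\subseteq U$ to the end. They are never recovered on $E_b$, and some other point exists because $A_b\ne\emptyset$.

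Fix the partition. The event $E_b$ splits into three disjoint parts.

1. At least two points of $A_{b'}$ are observed. This part is $E_{b'}$, and on it the function agrees with a member of $\mathcal H_{b'}$.
2. No point of $A_{b'}$ is observed. This part is $E_{b''}$, and on it the function agrees with a member of $\mathcal H_{b''}$.
3. Exactly one point of $A_{b'}$ is observed. By Lemma 5.1(a), the function on this part is determined by the partition alone.

Thus $S_b\le\max(S_{b'}+S_{b''}+W)$, where the maximum is over the allowed partitions and $W$ is the signed sum over the third part. For each partition, the three summands are independent. Bound the exponential of the maximum by the sum of the exponentials and apply (4). For $\lambda\le1$ this gives

$$
\Psi_b(\lambda)\le\frac{L_b}\lambda+\max\big[\Psi_{b'}(\lambda)+\Psi_{b''}(\lambda)+2m\lambda(q_b-q_{b'}-q_{b''})\big].
\tag{6}
$$

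*Induction.* Put $\Gamma_b=\Psi_b(\lambda_b)-2m\lambda_bq_b$. At a terminal block, $E_b$ is empty and $\Gamma_b=0$. If $\lambda_b=1$, bound $S_b$ by the number of samples in $E_b$. This gives $\Psi_b(1)\le(e-1)mq_b$, so $\Gamma_b\le0$. At every other block, (5), (6) and the monotonicity of $\Psi$ give

$$
\Gamma_b\le\frac{L_b}{\lambda_b}+\max_{\text{expansions}}\ \sum_{u\text{ child of }b}\big[\Gamma_u+2m(\lambda_u-\lambda_b)q_u\big].
$$

All terms in the bracket of Lemma 5.3 are nonnegative. Induction from the leaves therefore bounds $\mathbb ES_{\rm root}\le\Psi_{\rm root}(\lambda_{\rm root})$ by the maximum of that bracket.

*Fixed sample size.* Outside $E_{\rm root}$, the value $h^K_{z_0}$ does not depend on the scores, so those samples contribute a term of mean zero. Hence $\mathbb ES_{\rm root}$ is the average of $n\mathfrak r_n$ over $n\sim\mathrm{Poisson}(m)$. The sequence $n\mathfrak r_n$ is nonnegative and nondecreasing by Jensen's inequality. The integer $m$ is a median of $\mathrm{Poisson}(m)$, so $m\mathfrak r_m\le2\,\mathbb ES_{\rm root}$. ∎

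### A.2 Proof of Lemma 5.4

*Halving.* At a level $k<K$, say that a block has generation $j$ if its path has made $j$ splits at that level. Then $|J|-1\le d2^{-j}$. It follows that $|J|\le2d2^{-j}$: this is immediate if $|J|\ge2$ or $j=0$, and for other singletons we apply the first inequality to the parent.

Among the blocks of one level and generation, none is an ancestor of another, so their total mass is at most one. Including the root, we obtain

$$
\sum_bL_bs_b\le1+K\sum_{j\ge0}2d2^{-j}\le5dK,\qquad
\sum_b\sqrt{L_b}\,s_b\le1+\frac{K\sqrt{2d}}{1-2^{-1/2}}\le6K\sqrt d .
$$

*Terminal masses.* The remaining claims are trivial for $p=0$, so let $p>0$. List the terminal blocks from left to right. The block after $w$ has missing set $U_w\cup A_w$, so the masses telescope. This gives $\sum_{w:|U_w|\ge j}s_w\le\rho^{j/2}$, and hence

$$
\sum_ws_w|U_w|\le\sum_{j\ge1}\rho^{j/2}\le\frac2p .
\tag{7}
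$$

*Peeling.* The path to $w$ has at most $K$ one-child steps. It has at most $K$ left steps, because each produces a singleton. It has at most $|U_w|$ right steps, because each enlarges $U$. By additivity of mass and (7),

$$
\sum_bs_b\le\sum_ws_w(2K+1+|U_w|)\le3(K+1/p).
$$

*Entropy.* Terminal blocks of positive mass have distinct values of $|U_w|$. Over these blocks, the numbers $t_w=pe^{-p(|U_w|+1)}$ therefore sum to at most one. Using $s\log(t/s)\le t$ and (7),

$$
\sum_ws_w\log\frac1{s_w}\le1+\sum_ws_w\log\frac1{t_w}\le1+\log\frac1p+p+2 .\qquad∎
$$

### A.3 Proof of Proposition 5.5

First use halving, with

$$
\lambda_b=\min\Big\{1,\ \max\Big\{\lambda_{b^-},\ \frac{\sqrt{L_b/m}}{s_b}\Big\}\Big\}.
$$

If $\lambda_b<1$, then $L_b/\lambda_b\le\sqrt{mL_b}\,s_b$. By Lemma 5.2, every block satisfies $2m(\lambda_b-\lambda_{b^-})q_b\le8\sqrt{mL_b}\,s_b$. Lemmas 5.3 and 5.4 give

$$
\mathfrak r_m\le108K\sqrt{d/m}.
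$$

For the second bound, assume $m\ge H$, since otherwise it follows from $\mathfrak r_m\le1$. Choose the rule that guarantees $\sum_bL_bs_b\le5H$. For $0<\mu\le1$, put

$$
\bar s_b=\max\{s_b,\mu\},\qquad \lambda_b=\mu/\bar s_b .
$$

The first sum in Lemma 5.3 is at most $5H/\mu$. At the root, $\lambda_bq_b\le4\mu$. At any other block,

$$
(\lambda_b-\lambda_{b^-})q_b\le4\mu s_b\Big(1-\frac{\bar s_b}{\bar s_{b^-}}\Big)\le4\mu s_b\log\frac{\bar s_{b^-}}{\bar s_b}.
$$

By additivity of mass, these logarithms telescope along paths:

$$
\sum_{b\ne\rm root}s_b\log\frac{\bar s_{b^-}}{\bar s_b}
=\sum_ws_w\log\frac{\bar s_{\rm root}}{\bar s_w}
\le\min\Big\{\log\frac1\mu,\ 4+\log\frac1p\Big\}.
$$

Take $\Lambda=\log(e+\min\{1/p,m/H\})$ and $\mu=\sqrt{H/(m\Lambda)}$. Then $\log(1/\mu)\le\log(e+m/H)$, so the last minimum is at most $\Lambda+4$. Therefore

$$
m\mathfrak r_m\le\frac{10H}\mu+16m\mu(\Lambda+5)\le C\sqrt{mH\Lambda}.\qquad∎
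$$

### A.4 The Decoder and the Loss

Let $Q\ge m^{-1/2}$ bound $\mathfrak r_m$ for every point and feature coordinate. For a point $z$ and a normalized coordinate $j$, put

$$
V_j=\sup_{\text{scores}}\Big|\sum_i\sigma_ih^K_{z,j}(\tilde X_i)\Big|.
$$

Subtract the signed sum of one fixed model, whose expected absolute value is at most $\sqrt m$. The suprema of the difference and of its negative are both nonnegative, and each has mean $m\mathfrak r_m$. Hence $\mathbb EV_j\le\sqrt m+2mQ$. Bounded differences gives $\operatorname{Var}V_j\le m$. In the original scale, it follows that

$$
\mathbb E\sup_{\text{scores}}\Big\|\sum_i\sigma_ih_z^K(\tilde X_i)\Big\|_2
\le B_xC_\phi^K\Big(\sum_j\mathbb EV_j^2\Big)^{1/2}
\le4B_xC_\phi^K\sqrt{F_x}\,mQ .
$$

The same bound holds for the time average of the representations at a node.

Apply vector contraction to the $C_lC_\phi$-Lipschitz maps $u\mapsto l(\phi(u),y)$. Each of the $F_y$ columns of $W_d$ has norm at most $B_d$. By Cauchy–Schwarz, the loss class at one node has Rademacher complexity at most $4\sqrt2\,\mathcal CQ$. Averaging over nodes preserves this bound. Thus, with probability at least $1-\delta$,

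$$
\sup_{\mathcal F}|\mathcal R-\hat{\mathcal R}|\le8\sqrt2\,\mathcal CQ+\sqrt{\frac{\log(2/\delta)}{2m}} .
\tag{8}
$$

Insert Proposition 5.5. The branches $dK^2$ and $H\log(e+1/p)$ of (3) follow directly. For the last branch, put $y=\mathcal C/\epsilon$. The function $\log(e+u)/u$ is decreasing, so for $C\ge1$ the condition $u=m/H\ge Cy^2\log(e+y)$ implies

$$
y^2\,\frac{\log(e+u)}u\le\frac{3+\log C}{C}.
$$

For large $C$, the right side of (8) is then at most $\epsilon$. ∎

## B Proof of Proposition 4.4

Divide $h^k$ by $B_x(GC_\phi)^k$, so that the rescaled gains lie in $[0,1]$. Keep the blocks and their masses, include the gains in $\mathcal H_b$, and redefine

$$
E_b=\{O\cap U=\emptyset,\ O\cap A_b\ne\emptyset\},\qquad q_b=\mathbb P(E_b).
$$

Lemma 5.3 remains valid, with the following changes to its proof.

- In a split, $E_b$ is now the disjoint union of $E_{b'}$ and $E_{b''}$. So (6) holds, and there is no third part.
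- In a one-child step, the supremum left after contraction is at most $\max\{0,S_{b'}\}$. Since $\mathbb Ee^{\lambda S_{b'}}\ge1$, we get $\Psi_b(\lambda)\le\Psi_{b'}(\lambda)+(\log2)/\lambda$. The extra term is at most $L_b/\lambda$, which the induction allows.
- At a terminal block, either $E_b$ is empty or $\mathcal H_b$ has one element. So $\Gamma_b\le0$ by (4).
- Outside $E_{\rm root}$, every model returns zero.

Use peeling. Put $\lambda_b=\min\{1,\mu/\Phi(U_b)\}$ if $A_b\ne\emptyset$, and $\lambda_b=1$ otherwise.

Consider two blocks at the same level, both with $A_b\ne\emptyset$ and with equal $|U_b|$. One must be an ancestor of the other, and the path between them can contain only left steps. A path has at most one left step per level. Hence each level has at most two such blocks for each value of $|U_b|$, and

$$
\sum_{b:\lambda_b<1}\frac{L_b}{\lambda_b}\le\frac{2(K+1)\log d}{\mu}\sum_{j\ge0}\rho^{j/2}\le\frac{8K\log d}{p\mu}.
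$$

The probabilities $q_b$ are now additive, and $q_b=\Phi(U_b)^2(1-\Phi(A_b)^2)\le2\Phi(U_b)s_b$. Consequently,

$$
\sum_b(\lambda_b-\lambda_{b^-})q_b=\sum_w\lambda_wq_w\le2\mu .
$$

Taking $\mu=\sqrt{K\log d/(pm)}$ gives $\mathfrak r_m\le24\sqrt{K\log d/(pm)}$. Inequality (8), with $\mathcal CG^K$ in place of $\mathcal C$, completes the proof. ∎

## C Proof of Proposition 6.1

### C.1 A Reduction

Each construction starts from a rooted tree of depth at most $K$, with at most $d$ children per vertex. The neighborhood of an internal vertex is its set of children. A leaf has neighborhood $\{z\}$, so it keeps its value. With scores constant in $k$, the root after $K$ iterations holds the result of evaluating (2) from the leaves upward. Internal vertices have feature zero.

Add copies of the root, with the same children, until the roots make up at least half of all nodes. Give every root the same label $Y\in\{\pm1\}$, and give the other nodes label 0. The loss is

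$$
l(u,y)=\tfrac12\big(1-y\psi(u)\big),
$$

where $\psi(u)$ is $[u]$ or $[u]^2$, and $[u]$ is $u$ clipped to $[-1,1]$. This loss satisfies Assumption 4.1 with $C_l=1$. Our comparison models use $W_d=1$.

Let $\omega$ be a random index of the data law. For a real predictor $f$, define its advantage by $\mathrm{adv}_\omega(f)=\mathbb E[Y\psi(f(\tilde X))\mid\omega]$.

**Lemma C.1.** *Suppose that, for some $A,\theta>0$:*

1. *every predictor has $|\mathrm{adv}_\omega|\le A$;*
2. *the supremum of the advantage over the class has mean at least $2\theta A$;*
3. *every learner using $m$ samples has mean advantage at most $\theta A$.*

*Then every such learner has, for some $\omega$, excess risk greater than $\theta A/8$ with probability at least $\theta/4$.*

*Proof.* Let $\Delta$ be the supremum of the advantage over the class, minus the learner's advantage averaged over the roots. Then $\Delta\le2A$ and $\mathbb E\Delta\ge\theta A$. Hence $\mathbb P(\Delta>\theta A/2)\ge\theta/4$. When $\Delta>0$, the excess risk is at least $\Delta/4$. ∎

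When $\omega$ is a uniform sign vector, let $\bar\omega_j$ be the posterior mean of $\omega_j$ given the sample. Then $\mathbb E|\bar\omega_j|$ is the total variation distance between the sample laws given $\omega_j=1$ and $\omega_j=-1$. Suppose that flipping $\omega_j$, with the other signs fixed, gives Kullback–Leibler divergence at most $I$ for one example. Convexity and Pinsker's inequality yield

$$
\mathbb E|\bar\omega_j|\le\sqrt{mI/2}.
\tag{9}
$$

### C.2 Proof of Part (a)

Take $\psi(u)=[u]$. A *group* is a set of points that share one feature value $x_j\in\{\pm1\}$. Given $n$ disjoint groups, let $R$ be the set of groups that contain an observation.

In the *sign experiment*, $\omega\in\{\pm1\}^n$ and $Y$ are independent and uniform. We put $x_j=Y\zeta_j$. Given $\omega$, the $\zeta_j$ are independent signs with means $\alpha\omega_j$, independent of $Y$, where $0<\alpha\le1/2$.

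**Lemma C.2.** *Consider the sign experiment with any mask that is independent of the data and satisfies $\mathbb P(j\in R)\le2/n$ for all $j$. Suppose that the supremum of the advantage over the class has mean at least $c_1\alpha$, for an absolute constant $c_1>0$. Then $cn/\epsilon^2$ samples are required for $\epsilon\le c$.*

*Proof.* If the $\zeta_j$ were unbiased, every advantage would be zero. Given the mask, changing their means to $\alpha u_j$ changes the observed law by at most $\frac\alpha2\sum_{j\in R}|u_j|$ in total variation. The absolute advantage is then at most

$$
\alpha\,\mathbb E\sum_{j\in R}|u_j|.
\tag{10}
$$

Taking $u=\omega$ gives condition 1 of Lemma C.1 with $A=2\alpha$. Condition 2 holds with $\theta=c_1/4$.

The likelihood factors over $j$, so the posterior of $\omega$ is a product law. A learner's posterior mean advantage is therefore bounded by (10) with $u=\bar\omega$. In (9) we may take

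$$
I=\frac2n\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{8\alpha^2}n .
$$

The learner's mean advantage is thus at most $A\cdot2\alpha\sqrt{m/n}$. Condition 3 holds for $m\le\theta^2n/(4\alpha^2)$. Choose $\alpha=4\epsilon/\theta$. ∎

We will verify the last hypothesis of this lemma through the following property.

**(P)** We have $\mathbb P(|R|\ge2)\ge c$. Moreover, for each $\omega$, some limit of models outputs a convex combination of $(x_j)_{j\in R}$, or zero if $R=\emptyset$. Its coefficients depend only on the mask, and are supported on groups with $\omega_j=1$ whenever $R$ contains such a group.

Under (P), the mean advantage of this limit is

$$
\alpha\,\mathbb E\big[(1-2^{1-|R|})\mathbf 1_{R\ne\emptyset}\big]\ge\frac\alpha2\,\mathbb P(|R|\ge2).
$$

If $n\ge2$ groups are observed independently, each with probability at least $1/(8n)$, then $\mathbb P(|R|\ge2)\ge(1-e^{-1/24})^2$. To see this, divide them into two sets of size at least $n/3$.

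*The term $\min\{dK,1/p\}$.* Put $n_1=\lceil K/2\rceil(d-1)+1\ge dK/4$, and

$$
n=\min\big\{n_1,\max\{2,\lfloor1/p\rfloor\}\big\},\qquad
\nu=\min\big\{d^{\lfloor K/2\rfloor},\max\{1,\lfloor1/(np)\rfloor\}\big\}.
$$

We claim that $n\nu p\in[1/4,2]$. If $p>1/2$, then $n=2$ and $\nu=1$. Otherwise $np\le1$ and $n\nu p\le1$, and there are two cases. If $\nu=\lfloor1/(np)\rfloor$, then $n\nu p\ge1/2$. If not, then $\nu=d^{\lfloor K/2\rfloor}$ and $np\le1/2$. This forces $n=n_1$, and the hypothesis on $p$ gives $n\nu p\ge1/4$.

A group of $\nu$ leaves is therefore observed with probability $1-\rho^\nu\in[1/(8n),2/n]$.

Place each of $n$ such groups in a tree of depth at most $\lfloor K/2\rfloor$. Attach these trees to a path of at most $\lceil K/2\rceil$ vertices that starts at the root. Use at most $d-1$ trees per vertex, and at most $d$ at the last vertex.

At the path vertices, give score 1 to a group with $\omega_j=1$, score $t$ to the next path vertex, and score $t^2$ to a group with $\omega_j=-1$. As $t\to0$, the model uses observed positive groups whenever there are any. So (P) holds. Since $n\ge\frac14\min\{dK,1/p\}$, Lemma C.2 gives this term.

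*The term $(K-1)\log d$.* The previous term is already at least a constant multiple of this one if $K=1$, if $1/p>d^{\lfloor K/2\rfloor}$, or if $d^{\lceil K/2\rceil}<2^{32}$. Otherwise take the complete $d$-ary tree of depth $K$. The groups are the leaf sets of its $n=d^{\lceil K/2\rceil}$ subtrees of height $\lfloor K/2\rfloor$. Each is observed with probability at least $1/2$.

Let $\mathbb E_0$ refer to independent uniform signs $Y,x_1,\dots,x_n$, together with the mask. Choose $\omega$ uniformly in $\{1,\dots,n\}$ and use the density $1+\alpha Yx_\omega$. Then

$$
\mathrm{adv}_\omega(f)=\alpha\,\mathbb E_0[\mathbf 1_{\omega\in R}\,x_\omega\psi(f)].
$$

Scores concentrated on the path to group $\omega$ achieve advantage at least $\alpha/2$ in the limit. Conditions 1 and 2 of Lemma C.1 thus hold with $A=\alpha$ and $\theta=1/4$.

The functions $\mathbf 1_{j\in R}x_j$ are orthogonal and have norm at most one. If $\pi$ is the posterior of $\omega$, a learner's posterior mean advantage is at most $\alpha\|\pi\|_2\le\alpha\sqrt{\max_j\pi_j}$. The mutual information between $\omega$ and the sample is at most $m\alpha^2$, so Fano's inequality gives

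$$
\mathbb E\max_j\pi_j\le\frac{m\alpha^2+\log2}{\log n}\le\frac1{16}
\qquad\text{for }m\le\frac{\log n}{32\alpha^2}.
$$

Condition 3 follows by Jensen's inequality. Take $\alpha=32\epsilon$. The harder of the two instances proves (a). ∎

### C.3 Proof of Part (b)

Here the signal is placed in correlations between pairs of leaves, at $r$ different scales. Take $\psi(u)=[u]^2$, and put

$$
\kappa=\lfloor K/(2r)\rfloor,\qquad D=2\kappa(d-1),\qquad n=D^r,\qquad p=\frac1{4n}.
$$

Then $dK/(4r)\le D\le dK/r$.

*The tree.* A gadget of height 0 is a leaf. A gadget of height $h$ is a path of $2\kappa$ vertices, with $d-1$ gadgets of height $h-1$ attached to each vertex. Those attached to the first $\kappa$ vertices are its *test children*, and the others are its *reference children*. The gadget of height $r$ has $n$ leaves and depth $2\kappa r\le K$.

Let $e$ be a test child in a gadget of height $h$. Let $P_e$ be the set of pairs formed by a leaf of $e$ and a leaf of a reference child of the same gadget. These sets of unordered pairs are disjoint, and $|P_e|=D^{2h-1}/2$. Gadgets of height $h$ have $D^{r-h+1}/2$ test children in total. Hence

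$$
c_e=\frac{4\alpha}{rnD^h}\qquad\text{satisfies}\qquad\sum_ec_e|P_e|=\alpha .
$$

*The data.* Choose independent uniform signs $\omega_e$. For $\alpha\le1/2$, give $Y$ and the leaf features the density

$$
1+Y\sum_e\omega_ec_e\sum_{\{j,j'\}\in P_e}x_jx_{j'}
$$

with respect to independent uniform signs. Write $M_j=\mathbf 1_{j\in O}$. The observed data have the same density with each $x_j$ replaced by $M_jx_j$. Both densities are at least $1/2$. It follows that

$$
\mathrm{adv}_\omega(f)=\sum_e\omega_ec_e\sum_{\{j,j'\}\in P_e}\mathbb E_0[M_jM_{j'}x_jx_{j'}\psi(f)].
\tag{11}
$$

Each expectation has absolute value at most $p^2$. So condition 1 of Lemma C.1 holds with $A=\alpha p^2$.

*A good model.* Give score $t$ to each test child with $\omega_e=-1$, give all other edges score 1, and let $t\to0$. The output is $\sum_jw_jx_j$. The weights $w_j\ge0$ depend only on the mask, vanish on missing leaves, and sum to at most one. The expectation in (11) equals $\mathbb E[2w_jw_{j'}]$, and $0\le2w_jw_{j'}\le1/2$ always.

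Given that $j$ and $j'$ are observed, no other leaf is observed with probability at least $1-np=3/4$. In that case the only vertex with two recovered children is the path vertex to which $e$ is attached. So $2w_jw_{j'}$ equals $1/2$ if $\omega_e=1$ and tends to zero otherwise.

Apart from the factor $c_e$, a positive pair therefore contributes at least $3p^2/8$ to (11), and a negative pair at least $-p^2/8$. Averaging over $\omega$ gives advantage at least $A/8$. Condition 2 holds with $\theta=1/16$.

*Any learner.* The functions $M_jM_{j'}x_jx_{j'}$ are orthogonal under $\mathbb E_0$, with squared norm $p^2$. The $\chi^2$ divergence caused by flipping $\omega_e$, and hence the Kullback–Leibler divergence, is at most

$$
8c_e^2p^2|P_e|=\frac{64\alpha^2p^2}{r^2n^2D}=\frac{1024A^2}{r^2D}.
$$

By (9) and (11), a learner's mean advantage is at most

$$
p^2\sum_ec_e|P_e|\,\mathbb E|\bar\omega_e|\le A\sqrt{\frac{512\,mA^2}{r^2D}} .
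$$

Condition 3 therefore holds for $m\le cr^2D/A^2$.

Finally take $A=128\epsilon$, that is, $\alpha=2048\,\epsilon n^2$. The hypothesis on $\epsilon$ ensures $\alpha\le1/2$. Since $r^2D\ge dKr/4$, Lemma C.1 proves (b). ∎

## D Proof of Proposition 6.2

All four parts apply Lemma C.2 with single points as groups.

(a) Use $n=\max\{2,\lfloor1/p\rfloor\}$ of the points, so that $np\in[1/2,2]$. Give the other points feature zero, and give every node the label $Y$. Assign scores $1$, $t$ and $t^2$ to the positive, negative and remaining points, respectively. Letting $t\to0$ verifies (P).

(b) Use the same $n$, which is at most $d^{K-1}$. Take a tree of depth at most $K-1$ with $n$ leaves, and attach one new leaf below each of them. The new leaves are the groups. Set all scores to one. Give the parent of leaf $j$ the gain $\mathbf 1_{\omega_j=1}$, and every other vertex gain one. The mean advantage is $\frac\alpha2\mathbb P(R\ne\emptyset)\ge c\alpha$.

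(c) Take the complete $d$-ary tree with $n=d^K$ leaves, and let $O$ be a uniformly random pair of sibling leaves. Each leaf is observed with probability $2/n$. Give positive leaves score 1 and negative leaves score $t\to0$. Then (P) holds.

(d) Take the same tree with independent masking and $p=1/n$. At every vertex, direct the weight to a child whose subtree contains an observed positive leaf, if there is one. This choice depends only on $\omega$ and the mask, and it verifies (P). ∎
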